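# Adaptive Monte Carlo Method, The Cost of an Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Let $\varphi$ be a nonnegative measurable function of a $d$-dimensional standard Gaussian vector. Suppose that the crude estimator of its expectation has relative second moment at most $\rho$, and that some unknown change of drift gives an estimator with relative fourth moment at most $\kappa$. We prove that the expectation can be computed with relative error $\varepsilon$, with probability $3/4$, from

$$\kappa^{O(1)}\Big(\rho+\min\{d,\ \varepsilon^{-2}\log^2\rho\}+\varepsilon^{-2}\Big)$$

evaluations of $\varphi$. The cost is therefore bounded independently of the dimension, without any smoothness assumption. For fixed $\kappa$, the last two terms are optimal up to constants. The first is optimal up to a factor $\rho^{o(1)}$ when $d\ge\log^2\rho$. It disappears, at the price of a factor $(\log\log\rho)^2$, if a single sample from the zero-variance law is supplied.

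We deduce that, for fixed $\kappa$, the Central Limit Theorem with optimal variance holds uniformly once the number of evaluations is large compared with $\rho+d$. We also price out-of-the-money options at a cost polynomial in $\kappa$, $\log\rho$ and $1/\varepsilon$, in any dimension. This requires a good drift at every lower strike, an atomless underlying and a bounded relative second moment given exercise.

KEY WORDS: Monte Carlo methods, adaptive importance sampling, rare events, query complexity, hypercontractivity, stochastic localization.

## 1 Introduction

Arouna [1] showed that the drift of a Gaussian importance sampling scheme can be learned during the simulation, with the same asymptotic variance as if the best drift were known. Later work weakened the assumptions [15], removed the truncations or the tuning [16, 13], and covered general sampling policies [18]. In these theorems the payoff is fixed and the number of paths tends to infinity. The method, however, is meant for payoffs which depend on many variables and are rarely positive. For these, the question is how much work is needed before adaptation pays.

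The sample size required by a *given* change of law is understood [7]. For adaptive schemes, Beh, Shadmi and Simatos [4] obtain consistency with sample sizes polynomial in $d$, for events whose probability stays away from zero. The recent paper [3] makes the same restriction, and describes the case of a vanishing probability as essentially unknown. The dimension reductions of [21, 22] use derivatives and a low-dimensional structure of the model. Vence-Nogueira [23] obtains dimension-free bounds when $\log\varphi$ is Lipschitz, at a cost exponential in the square of the Lipschitz constant.

Here we determine the cost of not knowing the drift, under moment assumptions alone. Learning the drift by averaging $d$ paths selected from a crude simulation would cost about $\rho d$ evaluations. We show that this product can be replaced by the sum $\rho+d$, and that $d$ can then be replaced by $\varepsilon^{-2}\log^2\rho$ when this is smaller. Lower bounds, valid for all algorithms, show that the three terms of the resulting cost are necessary.

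The upper bound rests on three constructions.

* We restrict the payoff to a random subspace. That such restrictions nearly preserve integrals is an idea of Raz [19] and of Klartag and Regev [14], whose hypercontractive method we borrow; see also Barvinok [2]. We prove that the restriction inherits a good drift.
* We magnify the payoff around one path, which divides the unknown drift by a power of two. The underlying process is Eldan's stochastic localization [9], in the form given in [8]. An exact sample is also the starting point of the reverse annealing of [11].
* We locate the drift by a linear program, from a number of pilot paths which does not depend on the dimension.

Section 2 collects classical inequalities and two elementary lemmas. The main theorem is stated and proved in Section 3. Section 4 applies it to the Central Limit Theorem and to option pricing, and Section 5 discusses the limits of the results.

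## 2 Inequalities for Gaussian vectors

The letters $C,c$ denote positive absolute constants which may change from line to line. In any dimension, $\gamma_\theta=\mathcal N(\theta,I)$, $\gamma=\gamma_0$, and $Z$ has law $\gamma$. We use the following known facts.

**Theorem 1.** *Let $(Z,Z_t)$ be jointly Gaussian, with standard marginals and cross-covariance $tI$.*

1. *(Mehler; Nelson [17].) For $f\in L^2(\gamma)$ and $|t|\le1$, we have $\mathbb E[f(Z)f(Z_t)]=\sum_k c_kt^k$, with $c_k\ge0$ and $c_0=(\mathbb Ef(Z))^2$. For $t\ge0$ this is at most $\|f\|_{1+t}^2$.*
2. *(Borell [5].) If $f_1,f_2$ take values in $[0,1]$ and $t=1/\sqrt2$, then*
$$\mathbb E[f_1(Z)f_2(Z_t)]\ge\|f_1\|_{1/4}\|f_2\|_{1/4}\ge(\mathbb Ef_1(Z))^4(\mathbb Ef_2(Z))^4 .$$
3. *(See [6].) In $\mathbb R^D$, we have $\mathbb Ee^{s(|Z|-\mathbb E|Z|)}\le e^{s^2/2}$ for all real $s$, and $0\le\sqrt D-\mathbb E|Z|\le1/\sqrt D$. The even moments of a coordinate $\tau$ of $Z/|Z|$ are at most those of $\mathcal N(0,1/D)$. In particular $\mathbb P(\tau\ge s)\le e^{-Ds^2/2}$ for $s\ge0$.*
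4. *(Vapnik–Chervonenkis; see [6].) If $(z_i,b_i)$ are i.i.d. in $\mathbb R^D\times\{0,1\}$, then, with a supremum over half-spaces $E$,*
$$\mathbb E\sup_E\Big|\frac1n\sum_{i\le n}b_i\mathbf 1_E(z_i)-\mathbb E[b_1\mathbf 1_E(z_1)]\Big|\le C\sqrt{D/n}.$$

A *payoff* is a Borel function $\varphi\ge0$ with $0<V=\mathbb E\varphi(Z)<\infty$. As in [1], put $g(\theta,z)=\varphi(z+\theta)e^{-\theta\cdot z-|\theta|^2/2}$, so that $\mathbb Eg(\theta,Z)=V$. Its moments and relative moments are

$$s_p(\theta)=\mathbb E[g(\theta,Z)^p]=\int\varphi(x)^pe^{-(p-1)(\theta\cdot x-|\theta|^2/2)}\gamma(dx),\qquad r_p(\theta)=s_p(\theta)/V^p .$$

The *zero-variance law* is $\pi=\varphi\gamma/V$. We write $\mu$ for its mean, and call a sample from $\pi$ a *pilot path*. The density of $\pi$ with respect to $\gamma_\theta$ is

$$h_\theta(x)=V^{-1}\varphi(x)e^{-\theta\cdot x+|\theta|^2/2}.\tag{1}$$

Thus $r_p(\theta)=\int h_\theta^p\,d\gamma_\theta=\int h_\theta^{p-1}d\pi$, which is nondecreasing in $p\ge1$. An index $\psi$ on any of these objects refers to another payoff $\psi$.

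**Lemma 1.** *For all $\theta,\xi$ with $r_2(\theta)<\infty$, and $2\le p<q$,*

$$|\mu-\theta|^2\le2\log r_2(\theta),\qquad r_p(\xi)\le r_q(\theta)\,e^{C_{p,q}|\xi-\theta|^2}.$$

*Proof.* We have $\int h_\theta^{-1}(d\gamma_\mu/d\gamma_\theta)\,d\pi\le1$. Jensen's inequality, used twice, gives $|\mu-\theta|^2/2\le\int\log h_\theta\,d\pi\le\log r_2(\theta)$. For the second bound, apply Hölder's inequality to $r_p(\xi)=\int h_\theta^p(d\gamma_\theta/d\gamma_\xi)^{p-1}d\gamma_\theta$. ∎

**Lemma 2.** *For a payoff on $\mathbb R^D$, let $\hat\pi$ be the probability measure giving the points $\xi+Z_i$, $i\le n$, weights proportional to $g(\xi,Z_i)$. Here the $Z_i$ are independent with law $\gamma$, and $\hat\pi$ is arbitrary if all weights vanish. Let $\hat\mu$ be its mean.*

1. *If $r_{5/2}(\xi)\le M$, then $\mathbb P(|\hat\mu-\mu|>1)\le CMD/n$, and $\mathbb P(|\hat\pi(E)-\pi(E)|>1/8)\le CM/n$ for each Borel set $E$.*
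2. *The law of a point drawn from $\hat\pi$ is within $r_2(\xi)/n$ of $\pi$ in total variation.*

*Proof.* Write $x_i=\xi+Z_i$ and $h=h_\xi$. The average of the $h(x_i)$ is at least $1/2$, except with probability $4M/n$. The variables $h(x_i)(x_i-\mu)$ are centered. By Hölder's inequality and Lemma 1, their second moment is at most $CM^{4/5}(D+\log M)\le CMD$. Chebyshev's inequality gives the first bound. The second follows in the same way from the variables $h(x_i)(\mathbf 1_E(x_i)-\pi(E))$.

The law of the resampled point dominates the measure whose density with respect to $\pi$ is

$$\mathbb E\frac{n}{h(x)+\sum_{i\ge2}h(x_i)}\ge\frac n{h(x)+n-1}\ge1-\frac{h(x)}n .$$

Integrating against $\pi$ proves part 2. ∎

Part 2 holds, with the same proof, for any sampling law $\nu$ in place of $\gamma_\xi$. The bound is then $n^{-1}\int(d\pi/d\nu)^2d\nu$.

## 3 The framework

Fix $\rho,\kappa\ge10$ and $0<\varepsilon\le1/10$, and put $L=\log\rho$. We consider the payoffs on $\mathbb R^d$ which satisfy:

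(A) $r_2(0)\le\rho$.

(B) $r_4(\theta^\circ)\le\kappa$ for some $\theta^\circ\in\mathbb R^d$.

A *procedure* knows $d,\rho,\kappa,\varepsilon$, may use randomness, and evaluates $\varphi$ at points chosen from the previous answers. It does not know $\theta^\circ$. Let $N$ be the least $n$ for which some procedure, making at most $n$ evaluations on any input, returns $\hat V$ with

$$\mathbb P(|\hat V-V|\le\varepsilon V)\ge3/4$$

for every payoff satisfying (A) and (B). Define $N_1$ in the same way for procedures which also receive one pilot path.

**Remark 3.1.** For the indicator of an event of probability $p$, (A) reads $\rho\ge1/p$. Hypothesis (B) says that the change of drift is worth making. It bounds, at a single drift, the fourth moment which is assumed finite in [1]. Crude simulation needs $O(\rho/\varepsilon^2)$ evaluations, and a user who knows $\theta^\circ$ needs $O(\kappa/\varepsilon^2)$.

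We can now state the main result.

**Theorem 2.** *Put $\Delta=\min\{d,L^2/\varepsilon^2\}+1/\varepsilon^2$. For the class defined by (A) and (B):*

1. $c\Delta\le N\le\kappa^C(\rho+\Delta)$.
2. $c\Delta\le N_1\le\kappa^C(\log L)^2\Delta$.
3. *If $d\ge L^2$, then $N\ge\rho\,e^{-C\sqrt L}$.*

**Remark 3.2.** For fixed $\kappa$, the order of $N$ is exactly $\Delta$ as soon as $\Delta\ge\rho$. In particular $\sup_d\varepsilon^2N$ is of order $\log^2\rho$ for small $\varepsilon$. In unbounded dimension, the best relative variance per evaluation is thus of order $\log^2\rho$, against $\rho$ for crude simulation and $1$ for a known drift.

**Proof**

The first three stages build the tools. The fourth assembles them, and the fifth proves the lower bounds. Put $\Lambda=L+\log\kappa$. Lemma 1, applied at $0$ and at $\theta^\circ$, gives

$$R^2:=|\theta^\circ|^2\le4\Lambda.\tag{2}$$

*stage 1. Restriction to a random subspace.*

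Let $G$ be a $d\times D$ matrix of independent standard Gaussian entries. For $z\in\mathbb R^D$ define

$$\Gamma(z)=Gz/|z|\quad(\Gamma(0)=0),\qquad\psi=\varphi\circ\Gamma,\qquad\eta=G^{T}\theta^\circ/\sqrt D .$$

**Lemma 3.** *Assume (A), (B) and $D\ge128\Lambda^2$. Then, averaging over $G$,*

$$\mathbb EV_\psi=V,\qquad\operatorname{var}V_\psi\le CL^2V^2/D,$$
$$\mathbb Es_2^\psi(0)\le\rho V^2,\qquad\mathbb E|\eta|^2\le4\Lambda,\qquad\mathbb Es_3^\psi(\eta)\le C\kappa V^3 .$$

*Proof.* For a fixed unit vector $a$, the vector $Ga$ has law $\gamma$. This gives the statements on $\mathbb EV_\psi$ and $s_2^\psi(0)$. The statement on $|\eta|^2$ is (2).

Let $F(t)=\mathbb E[\varphi(Z)\varphi(Z_t)]=\sum c_kt^k$, and let $\tau$ be the inner product of two independent uniform unit vectors of $\mathbb R^D$. Since $\tau$ is symmetric,

$$\operatorname{var}V_\psi=\mathbb EF(\tau)-V^2=\mathbb E\sum_{k\ge1}c_{2k}\tau^{2k}.$$

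For $t\in[0,1]$, Hölder's inequality gives $\mathbb E\varphi^{1+t}\le V^{1+t}\rho^t$. Hence $F(t)\le V^2e^{2Lt}$ by Theorem 1(1). The sum $\sum_{k\ge1}c_{2k}t^{2k}$ is at most $(Lt)^2F(1/L)$ when $|t|\le1/L$, and at most $F(|t|)$ otherwise. In both cases it is at most $CV^2L^2t^2\cosh(2Lt)$. By Theorem 1(3), we may replace $\tau$ by a $\mathcal N(0,1/D)$ variable in this bound. As $D\ge L^2$, the variance estimate follows.

It remains to bound the mean of

$$s_3^\psi(\eta)=\int\psi(z)^3e^{-2\eta\cdot z+|\eta|^2}\gamma(dz).$$

Fix the direction $a=z/|z|$, and put $x=Ga$ and $t=\theta^\circ\cdot x$. Then

$$\eta\cdot z=t|z|/\sqrt D,\qquad|\eta|^2=(t^2+R^2\chi^2_{D-1})/D,$$

where $x$, $|z|$ and the chi-square variable are independent. Since $R^2/D\le1/4$, we have $\mathbb Ee^{R^2\chi_{D-1}^2/D}\le e^{R^2+2R^4/D}$. By Theorem 1(3), the mean of $e^{-2t|z|/\sqrt D}$ over $|z|$ is at most $e^{-2t+(3t^2+1)/D}$. Using $D\ge R^4$ and (1), we get

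$$\begin{aligned}\mathbb Es_3^\psi(\eta)&\le C\int\varphi^3e^{-2t+R^2}e^{4t^2/D}d\gamma=CV^3\int h_{\theta^\circ}^3e^{4t^2/D}d\gamma_{\theta^\circ}\\&\le CV^3\kappa^{3/4}\Big(\int e^{16t^2/D}d\gamma_{\theta^\circ}\Big)^{1/4}.\end{aligned}$$

Under $\gamma_{\theta^\circ}$, the variable $t$ has law $\mathcal N(R^2,R^2)$. The last integral is bounded because $D\ge\max\{R^4,128R^2\}$. ∎

*stage 2. Magnification around one path.*

**Lemma 4.** *Let $\psi$ be a payoff on $\mathbb R^D$ with $r_3^\psi(\eta)\le B$, where $B\ge10$ is known and $\eta$ is not. Suppose we are given one pilot path $X$ for $\psi$, an integer $J\ge1$, and a fixed $\xi_0$ with $|\xi_0-\eta|\le2^J$. With $B^CJ^2D$ evaluations, we can find $\xi$ such that $|\xi-\eta|\le C\sqrt{\log B}$ with probability at least $0.97$.*

*Proof.* Let $W$ be an independent Brownian motion in $\mathbb R^D$. For $0\le j\le J$ put

$$Y_j=(4^j-1)X+W_{4^j-1},\qquad x_j(u)=4^{-j}Y_j+2^{-j}u,\qquad\psi_j=\psi\circ x_j .$$

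Thus $\psi_0=\psi$. We claim that, with probability at least $0.98$,

$$r_3^{\psi_j}(2^{-j}\eta)\le10^6B\quad\text{for all }j\le J.\tag{3}$$

Write $h=h_\eta^\psi$. Let $\mathbb Q$ be the probability under which $X$ has law $\gamma_\eta$, so that $d\mathbb P/d\mathbb Q=h(X)$. Under $\mathbb Q$, the law of $X$ given $\mathcal G_j=\sigma(Y_0,\dots,Y_j)$ is

$$\nu_j=\mathcal N\big(4^{-j}(\eta+Y_j),\,4^{-j}I\big).$$

This is the image of $\gamma_{2^{-j}\eta}$ under $x_j$. The density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal G_j$ is $\ell_j=\int h\,d\nu_j$. By (1), the function $\psi_j(u)e^{-2^{-j}\eta\cdot u}$ is proportional to $h(x_j(u))$. Therefore

$$r_3^{\psi_j}(2^{-j}\eta)=\ell_j^{-3}\int h^3d\nu_j=\ell_j^{-2}\,\mathbb E[h(X)^2\mid\mathcal G_j].$$

The last conditional expectation is a nonnegative $\mathbb P$-martingale of mean at most $B$. Its maximum exceeds $100B$ with probability at most $0.01$. If $T$ is the first index with $\ell_T<0.01$, then $\mathbb P(T\le J)=\mathbb E_{\mathbb Q}[\ell_T;T\le J]\le0.01$. This proves (3).

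Now condition on $\mathcal G_J$, assume (3), and put $b=1+\sqrt{2\log(10^6B)}$. We descend from $j=J$ to $j=0$, keeping a vector $\zeta_j$ with $|\zeta_j-2^{-j}\eta|\le2b$. We start from $\zeta_J=2^{-J}\xi_0$.

At level $j$, Lemma 1 gives $r_{5/2}^{\psi_j}(\zeta_j)\le B^C$. By Lemma 2, $B^CJD$ fresh evaluations give an estimate $\hat\mu_j$ within $1$ of $\mu_{\psi_j}$, except with probability $0.01/(J+1)$. By (3) and Lemma 1, $|\hat\mu_j-2^{-j}\eta|\le b$. We may thus continue with $\zeta_{j-1}=2\hat\mu_j$. The output is $\xi=\hat\mu_0$. ∎

*stage 3. A starting point from a linear program.*

Started at $\xi_0=0$, Lemma 4 needs a number of levels which grows with $\rho$. The next lemma removes this loss.

**Lemma 5.** *Let $\psi,\eta,B$ be as in Lemma 4. With $B^C$ independent pilot paths and $B^CD$ evaluations, we can find $\xi_0$ such that $|\xi_0-\eta|\le B^C$ with probability at least $0.97$.*

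*Proof.* Set

$$\alpha=\frac1{24\sqrt B},\qquad\beta=\frac{\alpha^{12}}{16},\qquad K_0=\sqrt2\log\frac{200B}\beta,\qquad m=\lceil10^4/\beta^2\rceil,\qquad n=\lceil CD/\beta^2\rceil .$$

Take $m$ pairs $(X_j,X_j')$ of pilot paths. For each $i\le n$, draw independently $z_i\sim\gamma$ and a uniform index $j=j(i)$. Compute

$$U_i=\frac{X_j+X_j'}2+\frac{z_i}{\sqrt2},\qquad y_i=\sqrt2\log\frac{\psi(U_i)}{\sqrt{\psi(X_j)\psi(X_j')}}\in[-\infty,\infty).$$

Let $\xi_0$ be the minimizer of least norm of the convex, piecewise linear function

$$\Phi(\xi)=\frac1n\sum_{i\le n}(y_i-\xi\cdot z_i-K_0)_+ .$$

With $h=h_\eta^\psi$, formula (1) gives

$$y_i=\eta\cdot z_i+e_i,\qquad e_i=\sqrt2\log\frac{h(U_i)}{\sqrt{h(X_j)h(X_j')}}.$$

We show that $\Phi$ is small at $\eta$ and large far from $\eta$. Let $(X,X',z,U)$ be a generic observation. Let $\mathbb Q$ be the probability under which $X,X'$ have law $\gamma_\eta$. Under $\mathbb Q$, the vectors $(X+X'-2\eta)/\sqrt2$ and $U-\eta$ are standard Gaussian, with correlation $1/\sqrt2$.

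By the Cauchy–Schwarz inequality,

$$\mathbb E\exp(e_i/\sqrt2)=\mathbb E_{\mathbb Q}\big[h(U)\sqrt{h(X)h(X')}\big]\le B .$$

Hence $\mathbb E\Phi(\eta)\le\sqrt2Be^{-K_0/\sqrt2}\le\beta/100$, and

$$\Phi(\eta)<\beta\quad\text{with probability at least }0.99.\tag{4}$$

Next let $A=\{1/2\le h\le2\sqrt B\}$. Since $\pi_\psi(h<1/2)\le1/2$ and $\pi_\psi(h>2\sqrt B)\le1/4$, we have $\gamma_\eta(A)\ge3\alpha$. Call an observation *valid* if $X,X',U\in A$. A valid observation has $e_i\ge-K_0$.

Fix a unit vector $u$. Choose $t$ such that $A^-=A\cap\{u\cdot x\le t\}$ has $\gamma_\eta$-measure $\alpha$. A slab of width $\alpha$ has measure less than $\alpha$, so $A^+=A\cap\{u\cdot x\ge t+\alpha\}$ has measure at least $\alpha$. If $X,X'\in A^-$ and $U\in A^+$, the observation is valid and $u\cdot z\ge\alpha$.

Apply Theorem 1(2) under $\mathbb Q$. Take for $f_1$ the conditional probability of $\{X,X'\in A^-\}$ given $(X+X'-2\eta)/\sqrt2$, and take $f_2=\mathbf 1_{A^+-\eta}$. Since $h\ge1/2$ on $A$, we obtain

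$$\mathbb P(\text{valid},\ u\cdot z\ge\alpha)\ge\tfrac14(\alpha^2)^4\alpha^4=4\beta.\tag{5}$$

To make this uniform in $u$, let $q(z)$ be the proportion of the $m$ pairs which form a valid observation with $z$. Then

$$\mathbb E\int|q-\mathbb Eq|\,d\gamma\le m^{-1/2}\le\beta/100 .$$

So, with probability at least $0.99$, the probability in (5) conditional on the pilot paths is at least $3\beta$ for every $u$. Now apply Theorem 1(4), conditionally on the pilot paths. Outside a further event of probability $0.01$, there are for every $u$ at least $2\beta n$ valid observations with $u\cdot z_i\ge\alpha$.

If $|\xi-\eta|\ge(2K_0+1)/\alpha$, choose $u$ in the direction of $\eta-\xi$. Each of these observations then has $y_i-\xi\cdot z_i-K_0\ge1$, so $\Phi(\xi)\ge2\beta$. Together with (4), this gives $|\xi_0-\eta|\le(2K_0+1)/\alpha\le B^C$. ∎

*stage 4. The upper bounds.*

Let $D=\lceil C_1\Lambda^2/\varepsilon^2\rceil$ and $B=C_2\kappa$, with $C_1,C_2$ large absolute constants. If $D<d$, take $\psi$ and $\eta$ as in stage 1. By Lemma 3, the event

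$$\mathcal E=\big\{|V_\psi-V|\le\varepsilon V/3,\quad r_2^\psi(0)\le200\rho,\quad r_3^\psi(\eta)\le B,\quad|\eta|^2\le400\Lambda\big\}$$

has probability at least $0.96$. If $D\ge d$, take instead $\psi=\varphi$, $\eta=\theta^\circ$ and $D=d$; then $\mathcal E$ is certain. In both cases $D\le\kappa^C\min\{d,L^2/\varepsilon^2\}$.

Suppose first that no pilot path is supplied, and work on $\mathcal E$. Lemmas 5 and 4 together use $m'\le B^C$ pilot paths. We produce each one by resampling from $\lceil2\cdot10^4m'\rho\rceil$ crude draws. By Lemma 2(2), their joint law is within $0.01$ of that of exact pilot paths.

Apply Lemma 5, and then Lemma 4 with the remaining path and $J\le C\log B$. We obtain $\xi$ with $|\xi-\eta|\le C\sqrt{\log B}$, so that $r_2^\psi(\xi)\le\kappa^C$ by Lemma 1. Let $\hat V$ be the average of $\kappa^C/\varepsilon^2$ independent copies of $g_\psi(\xi,Z)$. It is within $\varepsilon V_\psi/3$ of $V_\psi$ with probability at least $0.99$, and is then within $\varepsilon V$ of $V$. The total probability of failure is at most $0.12$, and the cost is at most $\kappa^C(\rho+\Delta)$.

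Suppose now that one pilot path $X$ for $\varphi$ is supplied. If $D<d$, we convert it into a pilot path for $\psi$. Draw $z_0\sim\gamma$ in $\mathbb R^D$ and a Gaussian matrix $G'$, and put

$$a=z_0/|z_0|,\qquad G=G'(I-aa^T)+Xa^T .$$

Then $\Gamma(z_0)=X$. If $X$ had law $\gamma$, then $G$ and $z_0$ would be independent and standard Gaussian. With respect to that law, the actual density of $(G,z_0)$ is

$$\frac{\varphi(X)}V=\frac{V_\psi}V\cdot\frac{\psi(z_0)}{V_\psi}.$$

So $z_0$ has law $\pi_\psi$ given $G$, and $\mathbb P(\mathcal E)\ge0.96(1-\varepsilon/3)$. Apply Lemma 4 with $\xi_0=0$ and $J=\lceil\log_2(20\sqrt\Lambda)\rceil$, and finish as before. The probability of success is at least $0.88$, and the cost is at most $\kappa^C(\log L)^2\Delta$.

*stage 5. The lower bounds.*

Since $N\ge N_1$, it is enough to prove $N_1\ge c\Delta$ and part 3.

*(a) The term $\min\{d,L^2/\varepsilon^2\}$.* The payoff $e^{\theta\cdot x}$ has $r_4(\theta)=1$, $r_2(0)=e^{|\theta|^2}$, $V=e^{|\theta|^2/2}$ and $\pi=\gamma_\theta$. Let $6\le k\le d$. Take the first $k$ coordinates of $\theta$ independent with law $\mathcal N(0,L/(100k))$, and the others zero. Then (A) holds with probability at least $0.99$.

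Given the pilot path, these $k$ coordinates are Gaussian with covariance $vI_k$, where $1/v=1+100k/L$. Each evaluation reveals one linear form in $\theta$, chosen from the past. After at most $k/2$ evaluations, the conditional law of $\theta$ is thus Gaussian with covariance $vP$, where $P$ is an orthogonal projection of rank $k'\ge k/2$.

After a rotation of the range of $P$, we can write $|\theta|^2$ as $v\chi^2_{k'-1}$ plus an independent term. Its conditional density is therefore at most $C/(v\sqrt k)$. A successful output confines $|\theta|^2=2\log V$ to an interval of length at most $5\varepsilon$. The average probability of success is consequently at most

$$\frac{C\varepsilon}{v\sqrt k}\le C\Big(\frac1{\sqrt k}+\frac{\varepsilon\sqrt k}L\Big).$$

For suitable absolute constants $k_0,c_0$, this is at most $1/2$ when $k_0\le k\le c_0L^2/\varepsilon^2$. A valid procedure succeeds with average probability at least $0.99\cdot3/4$. Hence

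$$N_1>k/2\quad\text{whenever}\quad k_0\le k\le\min\{d,c_0L^2/\varepsilon^2\}.\tag{6}$$

If no such $k$ exists, $\min\{d,L^2/\varepsilon^2\}$ is bounded, and (b) suffices.

*(b) The term $1/\varepsilon^2$.* This is the classical coin-tossing argument. First, $N_1\ge1$, because $\varphi$ and $2\varphi$ have the same zero-variance law. We may therefore assume $\varepsilon\le1/100$.

Split $\mathbb R^d$ into $M$ sets of equal Gaussian measure. Let $\varphi=1+b_j$ on the $j$th set, with independent Bernoulli variables $b_j$ of parameter $q\in\{1/2,\,1/2+10\varepsilon\}$. Since $h_0\le2$, (A) and (B) hold. Ten evaluations produce a pilot path by rejection, except with probability $2^{-10}$.

As $M\to\infty$, $V\to1+q$ in probability. A valid procedure thus identifies $q$, with error probability at most $1/3$, from $N_1+10$ tosses. Each toss has relative entropy at most $C\varepsilon^2$. Pinsker's inequality gives $11N_1\ge N_1+10\ge c/\varepsilon^2$.

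*(c) Part 3.* We hide a cap with a radial cutoff, as is also done in [23]. Define $r$ by $2e^{r^2/2+r}=\rho$, so that $1\le r\le\sqrt{2L}$. For a unit vector $u$ put

$$A_u=\big\{|u\cdot x-r|\le1,\ \ |x|^2-(u\cdot x)^2\le d+3\sqrt d\big\},\qquad\varphi_u=e^{ru\cdot x}\mathbf 1_{A_u}.$$

By Chebyshev's inequality, $\gamma_{ru}(A_u)\ge0.68\cdot7/9>1/2$. Hence $h_{ru}\le2$ and $h_0\le\rho$. So $\varphi_u$ and $2\varphi_u$ satisfy (A) and (B).

Since $d\ge L^2$, every point of $A_u$ has $|x|^2\le d(1+C/L)$. For fixed $x$ and uniform $u$, Theorem 1(3) gives

$$\mathbb P(x\in A_u)\le\exp\Big(-\frac{(r-1)^2}{2(1+C/L)}\Big)\le\rho^{-1}e^{C\sqrt L}.$$

Run the procedure on the zero function. Unless one of its $N$ points lies in $A_u$, it gives the same output on $\varphi_u$ and on $2\varphi_u$, and this output cannot be right for both. Adding the two probabilities of success gives $3/2\le1+N\rho^{-1}e^{C\sqrt L}$. This completes the proof of Theorem 2. ∎

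## 4 Applications

### 4.1 Importance sampling with the optimal variance

The Central Limit Theorem of [1] concerns one fixed payoff. The next result says when its conclusion can be reached uniformly.

**Theorem 3.** *Fix $\kappa$. There is a procedure using $n$ evaluations with the following property. Let $\varphi_n$ be payoffs on $\mathbb R^{d_n}$ which satisfy (A) with $\rho_n$ and (B) with $\kappa$. Put $\sigma_n^2=\min_\theta r_2^{\varphi_n}(\theta)-1$. If $n/(\rho_n+d_n)\to\infty$, then for every real $t$,*

$$\mathbb E\exp\big(it\sqrt n\,(\hat V_n/V_n-1)\big)-e^{-t^2\sigma_n^2/2}\longrightarrow0 .$$

*Proof.* We drop the index $n$ from the payoff, and allow constants to depend on $\kappa$.

Run the first procedure of stage 4 with $\psi=\varphi$, $D=d$ and $\varepsilon=1/10$. It costs $C(\rho+d)$. With probability at least $0.88$, it gives a point within some constant $C_0$ of $\theta^\circ$, and $V$ within a factor $2$.

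Repeat it $\lfloor\sqrt{n/(\rho+d)}\rfloor$ times, at total cost $o(n)$. Keep the median $\tilde V$ of the estimates, and one of the points which lies within $2C_0$ of more than half of them. With probability tending to one, this point is within $3C_0$ of $\theta^\circ$, and $\tilde V/V\in[1/2,2]$. Condition on such an outcome and divide $\varphi$ by $\tilde V$. All bounds below are uniform in the outcome.

The function $H=s_2$ is finite everywhere by Lemma 1, hence smooth, and

$$\nabla H(\theta)=-\mathbb E[Zg(\theta,Z)^2],\qquad\nabla^2H\ge H\,I\ge I/4 .$$

By Lemma 1, its minimizer $\theta^*$ is within $2\sqrt{2\log\kappa}$ of $\theta^\circ$. We therefore know a closed ball of radius $C$ containing both points. On this ball $s_3\le C$ by Lemma 1. Hölder's inequality, applied in each direction, then gives $|\nabla H|\le C$.

Let $\Pi$ be the projection onto the ball and $\theta_1$ its center. With $b=(n/d)^{1/4}$, use the remaining $n'=n-o(n)$ evaluations to compute

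$$\theta_{k+1}=\Pi\Big(\theta_k+\frac4kZ_k\min\{g(\theta_k,Z_k)^2,b\}\Big),\qquad\hat V=\frac1{n'}\sum_{k\le n'}g(\theta_k,Z_k).$$

Since $(g^2-b)_+\le b^{-1/4}g^{5/2}$, the truncation changes the mean of $Z_kg^2$ by a vector of norm at most $Cb^{-1/4}$. Hence $a_k=\mathbb E|\theta_k-\theta^*|^2$ satisfies

$$a_{k+1}\le(1-2/k)a_k+Cb^{-1/4}/k+16b^2d/k^2 .$$

By induction, $a_k\le C(b^{-1/4}+b^2d/k)$. It follows that

$$\frac1{n'}\sum_{k\le n'}\mathbb E|H(\theta_k)-H(\theta^*)|\le C\big(b^{-1/8}+b\sqrt{d/n}\big)\longrightarrow0 .$$

The variables $g(\theta_k,Z_k)/V-1$ are martingale differences with bounded third moments. We have just shown that their average conditional variance differs from $\sigma_n^2$ by $o(1)$ in $L^1$. Since $\sigma_n^2\le\kappa$, we may pass to subsequences along which $\sigma_n$ converges. The Central Limit Theorem for martingale arrays [12, Chapter 3] concludes the proof. ∎

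**Remark 4.1.** Neither $d$ nor $\rho$ can be dropped from the condition on $n$. If $k_0\le2n\le d$, apply stage 5(a) with $k=2n$. Every procedure then has relative error at least $c\min\{1,L/\sqrt n\}$, with probability above $1/4$, on some payoff whose optimal variance is zero. If $d\ge L^2$ and $n<\rho e^{-C\sqrt L}$, Theorem 2(3) excludes even uniform consistency.

### 4.2 Finance

The term $\rho$ in Theorem 2 pays for finding the region where the payoff lives. In option pricing more information is available. The payoff is a known function of an underlying quantity $S(Z)$, and $S$ is observed also when the option ends out of the money. Let $S:\mathbb R^d\to\mathbb R$ be Borel and let $K$ be the strike. We assume:

(C) $S(Z)$ has no atom, $p=\mathbb P(S(Z)>K)\ge1/\rho$, and for every $a\le K$ the payoff $\mathbf 1_{\{S>a\}}$ satisfies (B), with a drift which may depend on $a$.

**Theorem 4.** *Assume (C). Let $\varphi=f(S)$ be a payoff, where $f$ is known and vanishes on $(-\infty,K]$. Suppose that $\varphi$ satisfies (B) and $r_2(0)\le\kappa/p$. Then $V$ can be computed with relative error $\varepsilon$, with probability at least $3/4$, from*

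$$(\kappa\log\rho)^C/\varepsilon^2$$

*evaluations of $S$, in any dimension and without a pilot path.*

The conditions on $\varphi$ are automatic for $\varphi=\mathbf 1_{\{S>K\}}$, that is, for the estimation of $p$.

*Proof.* Let $m=\lceil100\kappa\rceil$ and $\delta=1/(100m)$. Call a quantity *polynomial* if it is at most $(\kappa L)^C$. We first produce, at polynomial cost, a point whose law is within $\delta$ of $\pi_K=\gamma(\,\cdot\mid S>K)$. To do so, we raise the strike gradually, as in Rubinstein's method [20], inside a random subspace.

For the analysis, fix levels $-\infty=a_0<\dots<a_J=K$, with $J\le2L$ and $\mathbb P(S>a_{j+1})\ge\mathbb P(S>a_j)/2$. Let $\psi_a=\mathbf 1_{\{S\circ\Gamma>a\}}$, and let $p_G(a)$ be its Gaussian integral.

Apply Lemma 3 to all the levels $a_j$, with the same $G$ and a large polynomial $D$. Then $\mathbb E|p_G(K)/p-1|\le\delta/3$. Moreover, except with probability $\delta/3$, each $p_G(a_j)$ is within a factor $2$ of $\mathbb P(S>a_j)$, and each $\psi_{a_j}$ has a drift with polynomial $r_3$. Call such a $G$ good.

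If $G$ is good and $a_j\le a\le a_{j+1}$, then $\psi_a\le\psi_{a_j}$ and $p_G(a)\ge p_G(a_j)/8$. Thus every $\psi_a$ with $a\le K$ has a drift with polynomial $r_3$. By Lemma 1, there is a polynomial $M$ such that

$$r_{5/2}^{\psi_a}(\xi)\le M\quad\text{whenever }a\le K\text{ and }|\xi-\mu_{\psi_a}|\le1.\tag{7}$$

For almost every $G$, the variable $S\circ\Gamma$ has no atom. Indeed, for independent Gaussian $z,z'$, the pair $(\Gamma(z),\Gamma(z'))$ has a density after averaging over $G$, and the set $\{S(x)=S(x')\}$ is null.

Start from $b_0=-\infty$ and $\xi_0=0$. Suppose that $b_l<K$ and that $\xi_l$ is within $1$ of $\mu_{\psi_{b_l}}$. One round consists of two steps.

* Draw a weighted sample for $\psi_{b_l}$ with drift $\xi_l$. Let $b_{l+1}$ be the smaller of $K$ and a weighted median of $S\circ\Gamma$. By (7) and Lemma 2(1), this median lies between the true quartiles, except with probability $CM/n$ for a sample of size $n$. Then $p_G(b_{l+1})\ge p_G(b_l)/4$. Also $p_G(b_{l+1})\le3p_G(b_l)/4$, unless $b_{l+1}=K$.
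* We now have $r_{5/2}^{\psi_{b_{l+1}}}(\xi_l)\le32M$. A fresh weighted sample gives $\xi_{l+1}$ within $1$ of $\mu_{\psi_{b_{l+1}}}$, except with probability $CMD/n$.

Since $p_G(K)\ge1/(2\rho)$, the level $K$ is reached within $CL$ successful rounds; we stop after that many in any case. Finally, resample a point $z$ for $\psi_K$ by Lemma 2(2), and return $\Gamma(z)$. With polynomial sample sizes, the law of $z$ given a good $G$ is within $\delta/3$ of $\pi_{\psi_K}$. For every Borel set $E$,

$$\pi_K(E)=\mathbb E\Big[\frac{p_G(K)}p\,\pi_{\psi_K}(\Gamma^{-1}E)\Big].$$

The law of the returned point is therefore within $\delta$ of $\pi_K$.

Repeat this construction $m$ times independently, and resample one point with weights $\varphi$. Since $\int(d\pi/d\pi_K)^2d\pi_K=p\,r_2(0)\le\kappa$, its law is within $m\delta+\kappa/m\le0.02$ of $\pi$. Give it to the one-path procedure of stage 4, with $\rho$ replaced by $\kappa\rho$. The probability of success is at least $0.86$. ∎

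We now check the hypotheses for basket and Asian options in the Black–Scholes model, uniformly in the number of assets and dates. There $S(x)=\sum_iw_ie^{v_i\cdot x}$, a finite sum with $w_i>0$. Put

$$\sigma=|\nabla\log S(0)|,\qquad\omega=\max_{i,j}|v_i-v_j|,\qquad k=\log(K/S(0)).$$

**Proposition 4.1.** *Suppose that $\sigma>0$, $\sigma+\omega\le\min\{k,1/2\}$ and $\omega^2(1+4k/\sigma^2)\le3$. Then the digital option and the call $(S-K)_+$ satisfy the hypotheses of Theorem 4, with $\kappa=C(k/\sigma)^4$ and $\log\rho=C(k/\sigma)^2$.*

*Proof.* The function $S$ is analytic and not constant, so $S(Z)$ has no atom. The function $\ell=\log S$ is convex, and $|\nabla\ell|\le\sigma+\omega$. For $a\le S(0)$, convexity gives $\mathbb P(S>a)\ge1/2$, and the drift $0$ satisfies (B).

For $S(0)<a\le K$, let $k_a=\log(a/S(0))$. As in [10], take for $\theta$ a point of $\{S\ge a\}$ closest to the origin, and write $r=|\theta|$. Convexity gives $r\le k_a/\sigma$ and $\theta\cdot\nabla\ell(\theta)\ge k_a$. Hence $\theta=\lambda\nabla\ell(\theta)$, with $0<\lambda\le k/\sigma^2$.

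Consider the payoff $\chi=(S/a)^\lambda$, and let $q_i=w_ie^{v_i\cdot\theta}/a$. Then

$$g_\chi(\theta,z)=e^{-r^2/2}\Big(\sum_iq_ie^{(v_i-\nabla\ell(\theta))\cdot z}\Big)^\lambda .$$

The sum is at least $1$ by Jensen's inequality. With $m=\lceil4\lambda\rceil$, we obtain

$$s_4^\chi(\theta)\le e^{-2r^2}\,\mathbb Ee^{|Y_1+\dots+Y_m|^2/2},$$

where the $Y_j$ are independent, centered, and equal to $v_i-\nabla\ell(\theta)$ with probability $q_i$. As $m\omega^2\le3$, the bounded differences inequality [6] gives $\mathbb P(|\sum Y_j|>\sqrt3+t)\le e^{-2t^2/3}$. Therefore

$$s_4^\chi(\theta)\le Ce^{-2r^2},\qquad\mathbb E\chi(Z)\le Ce^{-r^2/2}.\tag{8}$$

By convexity, $\lambda(\ell(x)-\ell(\theta))\ge\theta\cdot(x-\theta)$. So $\mathbb P(S>a)\ge ce^{-r^2/2}/(1+r)$. Since $\mathbf 1_{\{S>a\}}\le\chi$, (8) proves (C).

For $a=K$, we have $r\ge k/(\sigma+\omega)\ge1$ and $\lambda\ge r/(\sigma+\omega)\ge2$. The rescaled call $\varphi=\lambda(S/K-1)_+$ then satisfies

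$$(\theta\cdot(x-\theta))_+\le\varphi\le\chi,\qquad\varphi^2\le4\chi .$$

The first inequality gives $V\ge ce^{-r^2/2}/r$. With (8), the others give $r_4(\theta)\le Cr^4$ and $p\,r_2(0)\le Cr^2$. ∎

## 5 Practical considerations

Our bounds count evaluations of the payoff, in exact arithmetic. The remaining work is polynomial in $d$ and in the number of evaluations. It consists of products by $G$, weighted averages, sorting, and the convex minimization of Lemma 5. The step sizes and truncation levels are determined by the sample size and by $d,\rho,\kappa,\varepsilon$.

The powers of $\kappa$ given by the proofs are large, and we have not tried to reduce them. No numerical tests are reported. Hypothesis (B) is a real restriction: if the zero-variance law has several distant modes, no single drift is good and $\kappa$ is large. Two smaller gaps remain, the factor $e^{C\sqrt L}$ in Theorem 2(3) and the factor $(\log L)^2$ in Theorem 2(2).

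## 6 Conclusion

Under (A) and (B), and for fixed $\kappa$, ignorance of the drift adds two costs to a Monte Carlo computation. The first, about $\rho$, is that of finding one relevant path. It is avoided when such a path is supplied, or under the hypotheses of Theorem 4. The second, of order $\min\{d,\varepsilon^{-2}\log^2\rho\}$, cannot be avoided, but it stops growing with the dimension. Once the number of evaluations is large compared with $\rho+d$, both costs are negligible and the optimal variance is attained.
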